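# Denoising Beats Regression on Deterministic Targets: Conditional Diffusion as a Learned Newton Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional diffusion models are often used for prediction tasks in which each input has one correct output. There is then no distribution to capture, and it has been unclear whether denoising can learn anything that regression cannot. We prove that it can. Consider targets $x=g(Uy)$, where $y\in\mathbb R^d$ is Gaussian and $g$ is a smooth invertible link of fixed dimension. A diffusion model with frozen random features reaches error $\varepsilon$ from $d\cdot\mathrm{poly}(1/\varepsilon)$ samples. In contrast, for every non-affine link, no kernel method is consistent with polynomially many samples. We further construct links that the same model learns from $d\cdot\mathrm{polylog}(d)$ samples, but on which noisy gradient descent on the squared regression loss makes vanishing progress in polynomial time, whatever the architecture. Finally, we identify the mechanism: at low noise, the trained denoiser is a Newton step for the equation $g^{-1}(x)=Uy$, and the sampler iterates it.

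## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) were designed to sample from complicated distributions. They now also serve as predictors, in tabular regression (Han et al., 2022), depth estimation (Ke et al., 2024), and robot control (Chi et al., 2023). The usual justification is that regression averages over the modes of the output, while a generative model can select one.

This justification is incomplete. Pan et al. (2025) find that generative policies keep an advantage on some control tasks even when the expert is deterministic and the architectures are matched. They ask whether iterative generation helps to learn more complex input–output maps when the outputs are unimodal (their Section 3.3), and they give evidence that it adds little expressivity. Whether it changes what can be learned efficiently has remained open.

We study this problem in a setting that removes two common explanations:

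- The output $x$ is a deterministic function of the condition $y$. The ideal denoiser and the ideal regressor are therefore the same function.
- The diffusion model trains only a linear readout of fixed random features, so it cannot learn a better representation.

Two questions arise. (i) Can such a diffusion model need fewer samples than regression with fixed features? (ii) Can it outperform regression with a network that is free to learn its features? Our contributions are as follows:

- Section 4.1 proves an end-to-end guarantee for training and sampling, with sample size and width linear in the input dimension. It shows that the sampler runs a damped Newton method.
- Section 4.2 gives lower bounds for linear methods on every non-affine link, and for noisy gradient descent with any architecture on an explicit family of links.
- Section 4.3 answers both questions affirmatively. For (i), the gap is linear versus superpolynomial. For (ii), it can be almost linear versus $\exp(d^{\Omega(1)})$.

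To our knowledge, these are the first such separations between diffusion training and regression on deterministic targets.

### 1.1 Related work

**Generative and regression policies.** The ablations of Pan et al. (2025) attribute the advantage of generative policies to noise injection combined with supervised iteration. Their expressivity theorem bounds the Lipschitz constant of a flow policy and does not concern sample complexity. Florence et al. (2021) prove representation results for implicit policies. Simchowitz et al. (2025) study compounding errors in closed loop, whereas our gap arises in ordinary supervised learning. The supervised descent method of Xiong and De la Torre (2013) deliberately fits Newton-like updates by regression from perturbed labels. We show that denoising yields the Newton map without being designed to.

**Learning theory of diffusion models.** Standard guarantees pass through an accurate score at all noise levels (Chen et al., 2023; Fu et al., 2024). For a deterministic target, an accurate denoiser at high noise already solves the regression problem, so we need a different argument. George et al. (2025) compute learning curves for random-feature denoisers, and Wang (2026) studies the resources a denoiser needs to find hidden structure. Kim and Lee (2026) analyze a conditional random-feature model on linear Gaussian data, where at infinite width the conditional mean is as accurate as ridge regression. We use a variant of their architecture and of their linear–nonlinear decomposition.

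**Lower bounds and label transformations.** Kernel methods fit only low-degree polynomials at polynomial sample sizes (Ghorbani et al., 2021). Our lower bounds use the dimension argument of Kamath et al. (2020) and the correlation arguments of Shamir (2018), Abbe and Sandon (2020), and Abbe and Boix-Adserà (2022). Nonlinear functions of the label are known to bypass such bounds. Examples include sliced inverse regression (Li, 1991), general statistical queries (Damian et al., 2024), other losses (Joshi et al., 2024), and batch reuse (Dandi et al., 2024). Malach (2024) obtains a related effect for linear autoregressive models that are given intermediate computations as extra labels. Our learner has no extra labels and no explicit step that estimates $U$ or inverts $g$.

## 2 Preliminaries

**Diffusion process.** For an output $x\in\mathbb R^q$ and a noise level $\sigma>0$, write $x_\sigma=x+\sigma\xi$, with $\xi\sim\mathcal N(0,I_q)$ independent of $(x,y)$. The condition $y$ receives no noise.

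Fix $\eta\in(0,1/2]$ and the schedule $\sigma_{k+1}^2=(1-\eta)\sigma_k^2$. Given estimates $\tilde f_k$ of the clean output, the ancestral sampler is

$$
X_0\sim\mathcal N(0,\sigma_0^2I_q),\qquad X_{k+1}=X_k+\eta\big(\tilde f_k(X_k,y)-X_k\big)+\sqrt\eta\,\sigma_{k+1}\xi_k, \tag{1}
$$

where the $\xi_k$ are independent standard Gaussian vectors.

**Conditional denoising.** A denoiser $f(u,y)$ at level $\sigma$ is trained to minimize $\mathbb E|f(x_\sigma,y)-x|^2$. This is denoising score matching for the score $(f(u,y)-u)/\sigma^2$.

Let $\hat f_k$ be the denoiser trained at level $\sigma_k$, and let $\Pi_R$ be the projection onto the ball of radius $R$. We clip its estimate at high noise only:

$$
\tilde f_k=\Pi_R\circ\hat f_k\quad\text{if }\sigma_k>\sigma_*,\qquad \tilde f_k=\hat f_k\quad\text{if }\sigma_k\le\sigma_*.
$$

After $K$ steps, the prediction is $\hat x(y)=\Pi_R(X_K)$.

## 3 Problem setup

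### 3.1 Data model

Let $U\in\mathbb R^{q\times d}$ have orthonormal rows, and let $g:\mathbb R^q\to\mathbb R^q$ be a $C^2$ diffeomorphism with inverse $\Phi$. Both are unknown. We observe $n$ independent copies of $(x,y)$, where

$$
y\sim\mathcal N(0,I_d),\qquad s=Uy,\qquad x=g(s). \tag{2}
$$

For $A,L\ge1$, call $g$ **$(A,L)$-regular** if both $h=g$ and $h=\Phi$ satisfy

$$
|h(v)|\le A(1+|v|),\qquad \|\nabla h(v)\|+\|\nabla^2h(v)\|\le L(1+|v|)^A\qquad\text{for all }v.
$$

Here $\nabla h$ is the Jacobian, and derivatives are measured in operator norm. We treat $q$ and $A$ as fixed and allow $L$ to grow with $d$.

Every bi-Lipschitz $C^2$ diffeomorphism with bounded second derivative is regular for some $A$ and $L$. One example is the optimal action $x=\arg\min_v\{c(v)-v^\top Uy\}$ for a strongly convex cost $c\in C^3$ with bounded second and third derivatives. In that case $\Phi=\nabla c$.

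### 3.2 Random-feature model

We use random Fourier features (Rahimi and Recht, 2007) of the concatenated input:

$$
f_\Theta(u,y)=\Theta\psi(u,y),\qquad \psi_j(u,y)=\sqrt{\frac2p}\cos\Big(\gamma\,w_j^\top u+\frac{v_j^\top y}{\sqrt d}+b_j\Big),\quad j\le p. \tag{3}
$$

The weights $w_j\sim\mathcal N(0,I_q)$, $v_j\sim\mathcal N(0,I_d)$, and $b_j\sim\mathrm{Unif}[0,2\pi]$ are independent and frozen. Each noise level has its own readout $\hat\Theta\in\mathbb R^{q\times p}$, which minimizes

$$
\frac1n\sum_{i=1}^n\mathbb E_\xi\big|f_\Theta(x_i+\sigma\xi,y_i)-x_i\big|^2+\lambda\|\Theta\|_F^2. \tag{4}
$$

All levels use the same features and the same $n$ pairs.

**Proof techniques.** Kim and Lee (2026) split a conditional random-feature denoiser into a linear part and a remainder controlled by the weight norm. We make this split only in the variable $s=Uy$, and keep the full nonlinear dependence on the noisy output. An affine function can be extrapolated from a small region, which lets us control the denoiser far from its training distribution. The last step is a perturbed version of the global Newton method (Smale, 1976).

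### 3.3 Quantities of interest

The test error of a predictor is

$$
\mathrm{Err}=\mathbb E\,|\hat x(y)-g(Uy)|^2,
$$

where the expectation covers a fresh $y$ and all randomness in training and prediction. Our upper bound holds for every $U$. In the lower bounds, the error is also averaged over a uniformly random $U$. We compare with two classes of regression methods.

**Linear methods.** A method is *linear of dimension $m$* if its predictor lies in a subspace of $L^2(\mathcal N(0,I_d);\mathbb R^q)$ of dimension at most $qm$. The subspace may be random but must be independent of $U$. Kernel methods have $m=n$, and random-feature regression has $m=p$, regardless of the loss or ridge.

**Noisy gradient descent.** Let $F_\theta$ be any differentiable, square-integrable model that takes $y$, and possibly independent noise, as input. Let $J_\theta$ be its Jacobian in $\theta$, clipped to Frobenius norm at most $G$. From an initialization independent of $U$, run $T$ steps of

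$$
\theta_{t+1}=\theta_t-h_t\Big(2\,\mathbb E\big[J_{\theta_t}^\top(F_{\theta_t}-x)\big]+\nabla\Omega(\theta_t)+\tau\zeta_t\Big). \tag{5}
$$

The step sizes $h_t>0$ and the regularizer $\Omega$ are arbitrary and fixed in advance. The $\zeta_t$ are independent standard Gaussian vectors.

The same algorithm trains the denoiser if we put $F_\Theta=f_\Theta(x_\sigma,y)$ and $\Omega=\lambda\|\Theta\|_F^2$. Its Jacobian is never clipped when $G\ge\sqrt{2q}$.

## 4 Main results

Throughout, $C$ denotes constants that depend only on $q$ and $A$.

### 4.1 Affine denoisers and Newton's method

We first describe the best denoiser that is affine in the condition and arbitrary in the noisy output. Write $\mathbb E_u$ and $\mathrm{Cov}_u$ for moments given $x_\sigma=u$. This denoiser is

$$
D_\sigma(u,s)=\mathbb E_u[x]+\mathrm{Cov}_u(x,s)\,\mathrm{Cov}_u(s)^{-1}\big(s-\mathbb E_u[s]\big). \tag{6}
$$

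Compare it with one step of Newton's method for the equation $\Phi(x)=s$, started at $u$:

$$
N(u,s)=u+\nabla\Phi(u)^{-1}\big(s-\Phi(u)\big).
$$

**Lemma 4.1.** *If $g$ is $(A,L)$-regular and $0<\sigma\le1$, then for all $u,s\in\mathbb R^q$,*

$$
|D_\sigma(u,s)-N(u,s)|\le\big(2Le^{|u|^2}\big)^C\,\sigma\,(1+|s|).
$$

During training, a noisy output $u$ is paired only with values of $s$ close to $\Phi(u)$. The affine fit is therefore the tangent map of $g$ at that point. The lemma holds for all $s$, including those that a badly initialized sampler encounters.

To see why this helps, replace the denoiser in (1) by $N$, drop the noise, and let $\eta\to0$. The resulting flow $\dot X=N(X,s)-X$ satisfies

$$
\frac{d}{dt}\big(\Phi(X)-s\big)=-\big(\Phi(X)-s\big),
$$

so it converges to $g(s)$ from any starting point. The next theorem establishes this behavior for the trained model and the actual sampler.

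**Theorem 4.2 (Learning with linear sample size).** *Fix $q$ and $A$. There is a constant $C$ such that the following holds. Let $L\ge1$, $0<\varepsilon\le1/2$, and $\Lambda=L/\varepsilon$. There are hyperparameters*

$$
\sigma_0,\ \sigma_*,\ \eta,\ K,\ R,\ \gamma,\ \lambda_0\in[\Lambda^{-C},\Lambda^C],
$$

*depending only on $(q,A,\Lambda)$, such that whenever*

$$
d\ge\Lambda^C,\qquad n,p\ge d\,\Lambda^C,\qquad\lambda=\lambda_0/d,
$$

*the diffusion model trained by (4) has $\mathrm{Err}\le\varepsilon$ for every $U$ and every $(A,L)$-regular link.*

*The same conclusion holds if each readout is trained by (5) from zero, with $h_t=1/6$, $G\ge\sqrt{2q}$, $T\ge(d\Lambda)^C$, and $\tau\le(p\Lambda)^{-C}$.*

**Remark 4.3.** The condition $d\ge\Lambda^C$ can always be met by appending independent Gaussian coordinates to $y$. The proof also applies when (4) uses a single noise draw per training pair. It requires no accuracy of the denoisers above the level $\sigma_*$.

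Appendix B proves both results.

### 4.2 Lower bounds for regression

Let $g_{>\ell}$ be the part of the Hermite expansion of $g$ of degree greater than $\ell$.

**Proposition 4.4 (Every non-affine link).** *Fix a regular link $g$ that is not affine, and an integer $k\ge1$. Every linear method of dimension $m\le d^k$ satisfies*

$$
\liminf_{d\to\infty}\mathrm{Err}\ge\mathbb E|g_{>2k}(s)|^2>0.
$$

To exclude feature learning as well, we use a link with almost no low-degree component. It consists of two coupling layers in the sense of Dinh et al. (2017). Let $\mathrm{Rot}(t)$ be the planar rotation by angle $t$. For $\omega\ge1$ and $s=(s',s'')\in\mathbb R^2\times\mathbb R^2$, define $g^\omega(s)=(x',x'')$ by

$$
x'=\mathrm{Rot}(\omega s''_1)\,s',\qquad x''=\mathrm{Rot}(\omega x'_1)\,s''. \tag{7}
$$

This map preserves the norm, so the zero predictor has error $4$.

**Theorem 4.5 (Every architecture).** *The link $g^\omega$ is $(3,5\omega^4)$-regular. Put $\chi=4e^{-\omega^2/4}+23e^{-d/256}$. On this link:*

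1. *Every linear method of dimension $m$ has $\mathrm{Err}\ge4-4m\chi$.*
2. *Every regression model trained by (5) has $\mathrm{Err}\ge4-\chi-4G\sqrt{T\chi}/\tau$.*

Appendix C proves both statements.

### 4.3 Separation between denoising and regression

**Corollary 4.6.** *As $d\to\infty$, the following hold for suitable hyperparameters.*

1. *For every fixed non-affine regular link, the diffusion model has $\mathrm{Err}\to0$ whenever $n/d,\ p/d\to\infty$. Every linear method of polynomial dimension has error bounded away from zero.*
2. *For $g^\omega$ with $\omega=\log d$, the diffusion model has $\mathrm{Err}\le1/\log d$, using $n,p=d\cdot\mathrm{polylog}(d)$ and $\mathrm{polylog}(d)$ sampling steps. Both classes of regression methods have $\mathrm{Err}\ge4-o(1)$ whenever $m,T,G,1/\tau\le\mathrm{poly}(d)$.*
3. *For each $\alpha\in(0,1)$ there is $c>0$ such that, for $\omega=d^c$, the diffusion model has $\mathrm{Err}\le d^{-c}$ with $n,p=\lceil d^{1+\alpha}\rceil$. Both classes of regression methods have $\mathrm{Err}\ge4-o(1)$ whenever $m,T,G,1/\tau\le\exp(d^c)$.*

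*Proof.* For part 1, let $\varepsilon\to0$ slowly in Theorem 4.2 and apply Proposition 4.4. For part 2, we have $\Lambda=5\log^5d$ and $\chi=O(d^{-(\log d)/4})$. For part 3, we have $\Lambda=5d^{5c}$. Choose $c<1/2$ with $5cC<\alpha$. Then $\Lambda^C\le d^\alpha$ for large $d$, and $\chi=O(\exp(-d^{2c}/4))$. ∎

The gap in parts 2 and 3 comes from the training objective. The unrolled sampler (1) is itself a randomized model of the kind covered by Theorem 4.5. By Theorem 4.2, it has weights that solve the task. Algorithm (5) finds such weights in polynomial time under the denoising loss, and fails to find them under the end-to-end regression loss.

Neither independent input noise nor intermediate supervision repairs regression. Input noise is already allowed in (5). Applying the squared loss to $K$ intermediate predictions only replaces $G$ by $KG$ in the proof. What denoising adds is a noisy copy of the *label* as an input during training. This agrees with the ablations of Pan et al. (2025), in which neither noise nor iteration helps alone.

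## 5 Conclusion

We showed that a conditional diffusion model can be superpolynomially more efficient than regression on a deterministic target, even with frozen features. Regression must fit the map from the condition to the output. The denoiser needs only to fit an equation that the output satisfies, and the sampler then solves that equation.

**Limitations and future work.** First, we assume Gaussian inputs and an invertible link, and the exponent $C$ depends on $q$ and $A$. Some assumption on the link is needed for this mechanism: if $g$ is even, the denoiser (6) ignores the condition. Outputs on a lower-dimensional manifold are not covered.

Second, we analyze a stochastic sampler with a separate readout at each level and clipping at high noise. The injected noise lets us use mean-square error bounds along the trajectory. A deterministic sampler would need a further argument.

Third, the architecture-free lower bound concerns the squared loss with noisy gradients. Some restriction of this kind is unavoidable, because high-precision stochastic gradient descent on a specially designed model can simulate any efficient learner (Abbe et al., 2021).

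Fourth, our results are theoretical. They do not determine how much of the advantage observed in control benchmarks is due to this mechanism.

# Appendix

## A Notation and conventions

The value of $C$ may change from line to line, while numbered constants stay fixed. For any quantity $Q\ge2$, constant factors are absorbed into $Q^C$. We identify $D_\sigma(u,s)$ with the function $(u,y)\mapsto D_\sigma(u,Uy)$.

| Symbol | Meaning |
|---|---|
| $\varphi$ | Standard Gaussian density on $\mathbb R^q$ |
| $\pi,\ \pi_\sigma$ | Densities of $x$ and $x_\sigma$ |
| $y_\perp$ | $y-U^\top s$, which is independent of $(s,x_\sigma)$ |
| $M(u)$ | $2L\exp(\lvert u\rvert^2)$ |

For a function $h(u,y)$, we use two norms:

$$
\|h\|_\sigma^2=\mathbb E|h(x_\sigma,y)|^2,\qquad [h]_\varrho^2=\int_{|u|\le\varrho}\mathbb E_y|h(u,y)|^2\,du.
$$

The first is taken under the training distribution. In the second, $u$ and $y$ are unrelated. Neither averages over the randomness of training.

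## B Proofs of the Newton approximation and the upper bound

The proof has five steps. We bound the posterior at low noise, identify the affine denoiser, approximate it with random features, show that training finds it, and follow the sampler. In B.1–B.4, $0<\sigma\le1$ is fixed.

### B.1 The posterior at low noise

**Lemma B.1.** *Fix $u$ and put $M=M(u)$. Then:*

1. $M^{-C}\le\pi_\sigma(u)\le M^C$;
2. $\mathbb E_u\big[|x|^4+|s|^4\big]\le M^C$;
3. $\mathbb E_u|x-N(u,s)|^2\le M^C\sigma^4$;
4. $\mathrm{Cov}_u(s)\succeq M^{-C}\sigma^2I_q$.

*Proof.* We have $\pi(v)=\varphi(\Phi(v))\,|\det\nabla\Phi(v)|$. The determinant is at most $L^q(1+|v|)^{qA}$, and $|v|\le A(1+|\Phi(v)|)$. The Gaussian factor therefore gives $\pi\le CL^q$ everywhere.

If $|v-u|\le1$, then $|\Phi(v)|\le A(2+|u|)$ and

$$
|\det\nabla\Phi(v)|\ge\|\nabla g(\Phi(v))\|^{-q}\ge M^{-C}.
$$

Hence $\pi(v)\ge M^{-C}$ for such $v$. Part 1 follows from $\pi_\sigma(u)=\int\pi(u+\sigma w)\varphi(w)\,dw$.

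Given $x_\sigma=u$, the variable $w=(x-u)/\sigma$ has density

$$
\frac{\pi(u+\sigma w)\varphi(w)}{\pi_\sigma(u)}\le M^C\varphi(w). \tag{B.1}
$$

Since $|x|\le|u|+|w|$ and $|s|\le A(1+|x|)$, this proves part 2.

Put $z=\Phi(u)$, so that $\nabla\Phi(u)^{-1}=\nabla g(z)$. Then

$$
x-N(u,s)=-\nabla g(z)\big[\Phi(u+\sigma w)-\Phi(u)-\sigma\nabla\Phi(u)w\big].
$$

The bracket has norm at most $L\sigma^2|w|^2(1+|u|+|w|)^A$, and $\|\nabla g(z)\|\le M^C$. Integrating with (B.1) proves part 3.

Choose $L_u\in[1,M^C]$ that bounds $\|\nabla g\|$ on the unit ball around $z$. On the ball $\mathcal B$ of radius $\sigma/L_u$ around $z$, we have $|g(s)-u|\le\sigma$. The posterior density of $s$ on $\mathcal B$ is thus

$$
\frac{\varphi(s)\,\sigma^{-q}\varphi\big((g(s)-u)/\sigma\big)}{\pi_\sigma(u)}\ge M^{-C}\sigma^{-q}.
$$

For every unit vector $e$ and every $t\in\mathbb R$, we have $\int_{\mathcal B}(e^\top s-t)^2ds\ge C^{-1}(\sigma/L_u)^{q+2}$. Multiplying these two bounds proves part 4. ∎

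### B.2 Extrapolation of affine functions

**Lemma B.2.** *For every affine map $h:\mathbb R^q\to\mathbb R^q$ and all $u,\tilde s\in\mathbb R^q$,*

$$
|h(\tilde s)|^2\le M(u)^C\sigma^{-2}(1+|\tilde s|^2)\;\mathbb E_u|h(s)|^2.
$$

*Proof.* Let $B$ be the linear part of $h$, and let $\mu=\mathbb E_u[s]$. By Lemma B.1, $|\mu|\le M^C$ and

$$
\mathbb E_u|h(s)|^2\ge|h(\mu)|^2+M^{-C}\sigma^2\|B\|_F^2.
$$

Now use $|h(\tilde s)|\le|h(\mu)|+\|B\|_F(|\tilde s|+|\mu|)$. ∎

*Proof of Lemma 4.1.* Given $x_\sigma=u$, the function $D_\sigma(u,\cdot)$ is the orthogonal projection of $x$ onto affine functions of $s$. Since $N(u,\cdot)$ is affine, $D_\sigma-N$ is the projection of $x-N$. Lemma B.1 gives $\mathbb E_u|D_\sigma-N|^2\le M^C\sigma^4$. Apply Lemma B.2 and take square roots. ∎

### B.3 Approximation by random features

**Lemma B.3.** *Let $0<\delta\le1/2$ and $P\ge L/(\sigma\delta)$. There is a constant $C_1$ such that, for $\gamma=P^{C_1}$,*

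$$
\mathbb E\inf_\Theta\Big\{\|f_\Theta-D_\sigma\|_\sigma^2+\tfrac32\lambda\|\Theta\|_F^2\Big\}\le C\delta+P^C\Big(\frac1d+\frac dp+\lambda d\Big),
$$

*where the expectation is over the features.*

*Proof.* **Regularity.** Write $D_\sigma(u,s)=a(u)+B(u)s$. For a monomial $Q$ of degree at most two in $(x,s)$, differentiating the posterior gives

$$
\nabla_u\mathbb E_u[Q]=\sigma^{-2}\,\mathrm{Cov}_u(Q,x).
$$

By (6) and parts 2 and 4 of Lemma B.1, the functions $a$ and $B$ and their first derivatives are bounded at $u$ by $(M(u)/\sigma)^C$.

**Truncation and smoothing.** Since $|x_\sigma|\le A(1+|s|)+|\xi|$, there is $R_2=C\sqrt{\log(1/\delta)}$ such that

$$
\mathbb E\big[|x|^2\mathbf 1\{|x_\sigma|>R_2\}\big]\le\delta.
$$

Let $\vartheta:\mathbb R^q\to[0,1]$ be a $1$-Lipschitz cutoff that equals one for $|u|\le R_2$ and zero for $|u|\ge R_2+1$. Projection gives $\mathbb E_u|D_\sigma|^2\le\mathbb E_u|x|^2$, so $\|(1-\vartheta)D_\sigma\|_\sigma^2\le\delta$.

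On the support of $\vartheta$, we have $M(u)\le P^C$. Hence $\vartheta a$ and $\vartheta B$ are bounded by $P^C$ and are $P^C$-Lipschitz. Their convolutions $a_\gamma,B_\gamma$ with $\mathcal N(0,\gamma^{-2}I_q)$ differ from them by at most $P^C/\gamma$, uniformly. For $C_1$ large enough, the function $D^\gamma(u,s)=a_\gamma(u)+B_\gamma(u)s$ therefore satisfies

$$
\|D^\gamma-D_\sigma\|_\sigma^2\le4\delta,\qquad |D^\gamma(u,s)|\le P^C(1+|s|). \tag{B.2}
$$

**Integral representation.** Let $\phi(u,y)=\sqrt2\cos(\gamma w^\top u+v^\top y/\sqrt d+b)$ be one unnormalized feature. Averaging over $(w,v,b)$ gives

$$
\mathbb E[\phi(u,y)\phi(u',y')]=\exp\Big(-\frac{\gamma^2|u-u'|^2}2-\frac{|y-y'|^2}{2d}\Big).
$$

Define the random vector

$$
\theta=\sqrt e\,\gamma^q\varphi(0)\int\vartheta(u')\Big[a(u')\phi(u',0)+d\,B(u')\,U\nabla_y\phi(u',0)\Big]du'.
$$

The gradient of the kernel in $y'$ at $y'=0$ equals $y/d$ times the kernel. Thus

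$$
\mathbb E[\theta\,\phi(u,y)]=\rho(y)\,D^\gamma(u,Uy),\qquad \rho(y)=e^{(1-|y|^2/d)/2}.
$$

We have $|\rho(y)-1|\le\big||y|^2/d-1\big|$, so $\mathbb E(\rho(y)-1)^4\le C/d^2$. By (B.2) and Cauchy–Schwarz,

$$
\|(\rho-1)D^\gamma\|_\sigma^2\le P^C/d. \tag{B.3}
$$

Moreover, $|\theta|\le P^C(1+\sqrt d\,|Uv|)$, so $\mathbb E|\theta|^2\le P^Cd$.

**Finite width.** Let the $j$th column of $\Theta$ be $\theta_j/\sqrt p$, where $\theta_j$ is built from the $j$th feature. Then $f_\Theta$ is an average of $p$ independent copies of $\theta\phi$. Consequently,

$$
\mathbb E\|f_\Theta-\rho D^\gamma\|_\sigma^2\le\frac{2\,\mathbb E|\theta|^2}p,\qquad \mathbb E\|\Theta\|_F^2=\mathbb E|\theta|^2.
$$

Combining these with (B.2) and (B.3) proves the lemma. ∎

### B.4 The trained denoiser

**Proposition B.4.** *Take $\delta$, $P$, and $\gamma$ as in Lemma B.3. There are constants $C_2,C_3$ such that, if*

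$$
\lambda=P^{-C_2}/d,\qquad d\ge P^{C_3},\qquad n,p\ge dP^{C_3},
$$

*then the denoiser $\hat f$ trained by (4) satisfies, for every $\varrho>0$,*

$$
\mathbb E\,[\hat f-D_\sigma]_\varrho\le\big(2Le^{\varrho^2}\big)^C\,\frac{\sqrt\delta}\sigma.
$$

*The same holds for training by (5) as in Theorem 4.2, provided that $T\ge(dP)^{C_3}$ and $\tau\le(pP)^{-C_3}$.*

*Proof.* Note that $1/P\le\delta$. Choose $C_2$, and then $C_3\ge2C_2+3$, so that the right side of Lemma B.3 is at most $C\delta$. These choices also give

$$
\frac1{\lambda d^2}\le\delta,\qquad\frac1{\lambda n}\le\min\{\delta,1/8\}.
$$

**Optimization and estimation.** Let

$$
\mathcal J(\Theta)=\mathbb E|f_\Theta(x_\sigma,y)-x|^2+\lambda\|\Theta\|_F^2
$$

be the population objective for the given features. We claim that

$$
\mathbb E\big[\mathcal J(\hat\Theta)-\min\mathcal J\big]\le C\delta. \tag{B.4}
$$

For (4), we use Theorem 13.2 and Corollary 13.7 of Shalev-Shwartz and Ben-David (2014). They concern a convex, nonnegative, $\beta$-smooth loss with penalty $\lambda\|\Theta\|_F^2$, where $\lambda\ge2\beta/n$. They state that the expected generalization gap of the regularized minimizer is at most $48\beta/(\lambda n)$ times its expected training loss.

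Here $\beta=4$, because $|\psi|^2\le2$. Comparison with $\Theta=0$ bounds the expected training loss by $\mathbb E|x|^2\le C$. Given the features, the expected minimum of (4) is at most $\min\mathcal J$. This proves (B.4).

For (5), the Hessian of $\mathcal J$ has eigenvalues in $[2\lambda,6]$, and its minimizer satisfies $\|\Theta^*\|_F^2\le C/\lambda$. Therefore

$$
\mathbb E\|\Theta_{t+1}-\Theta^*\|_F^2\le(1-\lambda/3)^2\,\mathbb E\|\Theta_t-\Theta^*\|_F^2+\tau^2qp/36.
$$

The left side of (B.4) is thus at most $C(e^{-2\lambda T/3}+\tau^2p)/\lambda\le C\delta$.

**Affine and nonlinear parts.** For any $\Theta$, define

$$
f^{\mathrm{aff}}_\Theta(u,y)=f_\Theta(u,y_\perp)+\nabla_yf_\Theta(u,y_\perp)\,U^\top s.
$$

Put $V=p^{-1}\sum_j|Uv_j|^4$, so that $\mathbb EV=q(q+2)$. Taylor's theorem for each cosine gives the pointwise bound

$$
|f_\Theta-f_\Theta^{\mathrm{aff}}|\le\frac{\sqrt V\,\|\Theta\|_F}d\,|s|^2. \tag{B.5}
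$$

Since $y_\perp$ is independent of $(s,x_\sigma)$, the residual $x-D_\sigma$ is orthogonal to affine functions of $s$ conditionally on $(x_\sigma,y_\perp)$. In particular, it is orthogonal to $f^{\mathrm{aff}}_\Theta-D_\sigma$. Writing $\mathcal J_0=\mathbb E|x-D_\sigma|^2\le C$, we obtain

$$
\mathcal J(\Theta)-\mathcal J_0=\|f_\Theta-D_\sigma\|_\sigma^2+\lambda\|\Theta\|_F^2+2\,\mathbb E\langle f_\Theta-f_\Theta^{\mathrm{aff}},\,D_\sigma-x\rangle.
$$

By (B.5), the last term has absolute value at most

$$
\frac{C\sqrt V\,\|\Theta\|_F}d\le\frac\lambda2\|\Theta\|_F^2+\frac{CV}{\lambda d^2}.
$$

Use this to bound $\mathcal J(\hat\Theta)$ from below and $\min\mathcal J$ from above. Then (B.4) and Lemma B.3 give

$$
\mathbb E\Big[\|\hat f-D_\sigma\|_\sigma^2+\frac\lambda2\|\hat\Theta\|_F^2\Big]\le C\delta. \tag{B.6}
$$

Set $\nu=\sqrt V\,\|\hat\Theta\|_F/d$. By Cauchy–Schwarz and (B.6), $\mathbb E\nu\le C\sqrt{\delta/(\lambda d^2)}\le C\delta$.

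**Leaving the training distribution.** Put $\bar M=2Le^{\varrho^2}$. For fixed $(u,y_\perp)$, the function $h=\hat f^{\mathrm{aff}}-D_\sigma$ is affine in $s$. Apply Lemma B.2 to it, and average over $\tilde s\sim\mathcal N(0,I_q)$ and $y_\perp$. Then integrate over $|u|\le\varrho$, using $1\le\bar M^C\pi_\sigma(u)$. This yields

$$
[h]_\varrho\le\bar M^C\sigma^{-1}\|h\|_\sigma.
$$

By (B.5), $\|\hat f-\hat f^{\mathrm{aff}}\|_\sigma\le C\nu$ and $[\hat f-\hat f^{\mathrm{aff}}]_\varrho\le\bar M^C\nu$. Hence

$$
[\hat f-D_\sigma]_\varrho\le\bar M^C\sigma^{-1}\big(\|\hat f-D_\sigma\|_\sigma+\nu\big).
$$

Taking expectations completes the proof. ∎

### B.5 The sampler

*Proof of Theorem 4.2.* Note that $\Lambda\ge\max\{2,L,1/\varepsilon\}$. We choose the radii and the step size first, then $\sigma_*$, and finally the training parameters.

**Radii and step size.** Let $r=C_0\sqrt{\log\Lambda}$ and $\beta=2^{q/2}e^{-r^2/4}$, so that $\mathbb P(|s|>r)\le\beta$. Put

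$$
R=A(1+r),\qquad r_1=A(R+2)+r,\qquad R_1=A(1+r_1+r).
$$

Since $(\mathbb E(R+|x|)^4)^{1/2}\le C(1+r^2)$, we can fix $C_0$ so that

$$
\big(\mathbb E(R+|x|)^4\big)^{1/2}\sqrt{3\beta}\le\frac1{2\Lambda}\le\frac\varepsilon2. \tag{B.7}
$$

All these radii are at most $C\sqrt{\log\Lambda}$. In particular, $M(u)\le\Lambda^C$ for $|u|\le R_1$, and $1/\beta\le\Lambda^C$.

Choose $H=\Lambda^C\ge\max\{r_1,\Lambda\}$ large enough to bound $\|\nabla\Phi\|$ and $\|\nabla^2\Phi\|$ on the ball of radius $R_1+1$, and $\|\nabla g\|$ on the ball of radius $r_1+r$. Set

$$
\sigma_0=\Lambda,\qquad\eta=\frac1{2H^4},\qquad\kappa=\frac\eta{16H^3},\qquad K_1=\Big\lceil\frac2\eta\log(4H^3)\Big\rceil.
$$

For a level $\sigma_*\le1$ to be chosen below, let $k_*\ge1$ be the first index with $\sigma_{k_*}\le\sigma_*$. Put $K=k_*+K_1$. Since $e^{-2\eta}\le1-\eta\le e^{-\eta}$,

$$
\sigma_K\ge\sigma_*e^{-\eta(K_1+1)}\ge\sigma_*\Lambda^{-C},\qquad k_*\le1+\frac2\eta\log\frac\Lambda{\sigma_*}. \tag{B.8}
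$$

**High noise.** Define $W_0=X_0$ and $W_{k+1}=(1-\eta)W_k+\sqrt\eta\,\sigma_{k+1}\xi_k$. By induction, $W_k\sim\mathcal N(0,\sigma_k^2I_q)$. For $k\le k_*$, the difference $X_k-W_k$ is a convex combination of zero and clipped estimates, so its norm is at most $R$. Hence

$$
\mathbb P(|X_{k_*}|>R+1)\le\mathbb E|W_{k_*}|\le\sqrt q\,\sigma_*. \tag{B.9}
$$

**Low noise.** For $k_*\le k<K$, write (1) as

$$
X_{k+1}=X_k+\eta\big(N(X_k,s)-X_k\big)+\Delta_k,
$$

where

$$
\Delta_k=\eta(\hat f_k-D_{\sigma_k})(X_k,y)+\eta(D_{\sigma_k}-N)(X_k,s)+\sqrt\eta\,\sigma_{k+1}\xi_k.
$$

For $\delta\le1/2$ to be chosen below, apply Proposition B.4 at all these levels with the common value $P=\Lambda/(\sigma_K\delta)$.

Given the trained model and $y$, the iterate $X_k$ has density at most $(\eta\sigma_k^2)^{-q/2}$, because of the fresh Gaussian noise in the preceding step. The test condition $y$ is independent of training. By Cauchy–Schwarz,

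$$
\mathbb E\Big[\big|(\hat f_k-D_{\sigma_k})(X_k,y)\big|\,\mathbf 1\{|X_k|\le R_1\}\Big]\le(\eta\sigma_k^2)^{-q/4}\,\mathbb E\,[\hat f_k-D_{\sigma_k}]_{R_1}\le(\Lambda/\sigma_K)^C\sqrt\delta.
$$

Together with Lemma 4.1, this gives

$$
\mathbb E\big[|\Delta_k|\,\mathbf 1\{|X_k|\le R_1\}\big]\le\Lambda^C\sigma_*+(\Lambda/\sigma_K)^C\sqrt\delta. \tag{B.10}
$$

Let $\mathcal E$ be the event on which all of the following hold:

- $|s|\le r$;
- $|X_{k_*}|\le R+1$;
- $|\Delta_k|\le\kappa$ for every $k_*\le k<K$ with $|X_k|\le R_1$.

By (B.9), (B.10), and Markov's inequality,

$$
\mathbb P(\mathcal E^c)\le\beta+\Big(\sqrt q+\frac{K_1\Lambda^C}\kappa\Big)\sigma_*+\frac{K_1}\kappa\Big(\frac\Lambda{\sigma_K}\Big)^C\sqrt\delta.
$$

The numbers $K_1$, $\kappa$, and $\beta$ do not depend on $\sigma_*$ or $\delta$. Choose $\sigma_*=\Lambda^{-C_4}$ so that the second term is at most $\beta$. Using (B.8), then choose $\delta=\Lambda^{-C_5}$ so that the third term is at most $\beta$.

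Thus $\mathbb P(\mathcal E^c)\le3\beta$. Also $P,K\le\Lambda^C$, so all hyperparameters and all requirements of Proposition B.4 have the form stated in the theorem.

**Contraction.** Work on $\mathcal E$, and put $e_k=\Phi(X_k)-s$. Initially, $|e_{k_*}|\le A(R+2)+r=r_1$.

Suppose that $|e_k|\le r_1$ for some $k_*\le k<K$. Then $|\Phi(X_k)|\le r_1+r$, so $|X_k|\le R_1$ and $|\Delta_k|\le\kappa$. The increment is

$$
X_{k+1}-X_k=-\eta\,\nabla\Phi(X_k)^{-1}e_k+\Delta_k,
$$

and its norm is at most $\eta H|e_k|+\kappa\le1$. Taylor's theorem for $\Phi$ gives

$$
\begin{aligned}
|e_{k+1}|&\le(1-\eta)|e_k|+H\kappa+\frac H2\big(\eta H|e_k|+\kappa\big)^2\\
&\le(1-\eta+\eta^2H^4)|e_k|+2H\kappa\\
&=\Big(1-\frac\eta2\Big)|e_k|+\frac\eta2\cdot\frac1{4H^2}.
\end{aligned}
$$

The second line uses $|e_k|\le H$ and $\kappa\le1$. It follows that $|e_{k+1}|\le r_1$, so the recursion holds at every step. After $K_1$ steps,

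$$
|e_K|\le He^{-\eta K_1/2}+\frac1{4H^2}\le\frac1{2H^2}.
$$

Since $|x|\le R$ on $\mathcal E$, we conclude that

$$
|\hat x-x|\le|X_K-g(s)|\le H|e_K|\le\varepsilon/2.
$$

Outside $\mathcal E$, we have $|\hat x-x|\le R+|x|$. By Cauchy–Schwarz and (B.7), this event contributes at most $\varepsilon/2$ to the squared error. Therefore $\mathrm{Err}\le\varepsilon$. ∎

## C Proofs of the lower bounds

In this appendix, inner products and norms of functions are those of Gaussian $L^2$. For $h:\mathbb R^q\to\mathbb R^q$, write $h_U(y)=h(Uy)$. Let $U$ and $\tilde U$ be independent uniformly random matrices with orthonormal rows, and define

$$
\chi(h)=\big(\mathbb E\langle h_U,h_{\tilde U}\rangle^2\big)^{1/2}.
$$

Each entry of $U\tilde U^\top$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^d$. Hence

$$
\mathbb P\big(\|U\tilde U^\top\|>t\big)\le2q^2e^{-dt^2/(2q^2)}. \tag{C.1}
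$$

### C.1 Correlation and dimension

**Lemma C.1.** *For every fixed square-integrable $F:\mathbb R^d\to\mathbb R^q$,*

$$
\mathbb E\langle F,h_U\rangle^2\le\chi(h)\|F\|^2.
$$

*Moreover, every linear method of dimension $m$ has error at least $\|h\|^2-qm\,\chi(h)$ on the target $h_U$.*

*Proof.* The operator $\mathbb E[h_U\otimes h_U]$ has Hilbert–Schmidt norm $\chi(h)$, which bounds its operator norm. This is the first claim.

For the second, condition on the subspace and sum the first claim over an orthonormal basis of it. The expected squared norm of the projection of $h_U$ onto the subspace is then at most $qm\,\chi(h)$. ∎

*Proof of Proposition 4.4.* Put $\ell=2k$ and $h=g_{>\ell}$. A polynomial of linear growth is affine, so $g$ is not a polynomial and $h\ne0$.

Identify the degree-$j$ Hermite component of one coordinate of $h$ isometrically with a symmetric tensor $T_j$. Its contribution to $\langle h_U,h_{\tilde U}\rangle$ is $\langle T_j,(U\tilde U^\top)^{\otimes j}T_j\rangle$. Thus

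$$
|\langle h_U,h_{\tilde U}\rangle|\le\|U\tilde U^\top\|^{\ell+1}\|h\|^2,
$$

and (C.1) gives $\chi(h)=O(d^{-k-1/2})$.

Project both the predictor and the target onto Hermite degrees greater than $\ell$ in $y$. This projection does not depend on $U$, maps $g_U$ to $h_U$, and increases neither the error nor the dimension. Lemma C.1 gives $\mathrm{Err}\ge\|h\|^2-O(d^{-1/2})$. ∎

### C.2 The coupling link

**Lemma C.2.** *The link $g=g^\omega$ is $(3,5\omega^4)$-regular, and $\chi(g)\le\chi$.*

*Proof.* **Regularity.** Each layer in (7) preserves the norm and is inverted by changing the sign of $\omega$. At a point $v$, its first derivative has norm at most $\omega(1+|v|)$, and its second derivative has norm at most $2\omega^2(1+|v|)$. By the chain rule, both $g$ and $g^{-1}$ have first derivative bounded by $\omega^2(1+|v|)^2$ and second derivative bounded by $4\omega^4(1+|v|)^3$.

**Smoothing.** Fix $c\in\mathbb R^4$ and let $s\sim\mathcal N(c,I_4/2)$. For a real Gaussian variable $Z$ of variance $1/2$,

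$$
\mathbb E\,\mathrm{Rot}(\omega Z)=e^{-\omega^2/4}\,\mathrm{Rot}(\omega\,\mathbb EZ).
$$

Given $s'$, the variable $s''_1$ is such a Gaussian. Given $s''$, so is $x'_1$. Therefore

$$
\big|\mathbb E[x'\mid s']\big|=e^{-\omega^2/4}|s'|,\qquad\big|\mathbb E[x''\mid s'']\big|=e^{-\omega^2/4}|s''|.
$$

Jensen's inequality gives

$$
|\mathbb E\,g(s)|^2\le e^{-\omega^2/2}\,\mathbb E|s|^2. \tag{C.2}
$$

**Correlation.** Suppose that $\|U\tilde U^\top\|\le1/2$, and let $s=Uy$ and $\tilde s=\tilde Uy$. The conditional covariance of $s$ given $\tilde s$ is at least $I_4/2$. We can therefore write $s=c+\xi/\sqrt2$, where $\xi$ is standard Gaussian and independent of $(c,\tilde s)$.

Apply (C.2) conditionally on $(c,\tilde s)$, and then Cauchy–Schwarz. This gives $|\langle g_U,g_{\tilde U}\rangle|\le4e^{-\omega^2/4}$.

The inner product is always at most $4$ in absolute value. By (C.1), the event $\|U\tilde U^\top\|>1/2$ has probability at most $32e^{-d/128}$. Hence

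$$
\chi(g)^2\le16e^{-\omega^2/2}+512e^{-d/128}\le\chi^2.\qquad∎
$$

### C.3 Noisy gradient descent

*Proof of Theorem 4.5.* Regularity and part 1 follow from Lemmas C.1 and C.2.

For part 2, let $Q_U$ be the law of the trajectory $(\theta_0,\dots,\theta_T)$. Let $Q_0$ be its law when the target $x$ in (5) is replaced by zero. The law $Q_0$ does not depend on $U$.

At a given $\theta$, the two gradients differ by $2\,\mathbb E[J_\theta^\top g_U]$. Average $J_\theta$ over the internal noise of the model and apply Lemma C.1 to each column. This gives

$$
\mathbb E_U\big|2\,\mathbb E[J_\theta^\top g_U]\big|^2\le4G^2\chi.
$$

The transitions of the two chains are Gaussian with the same covariance. The chain rule for relative entropy and Pinsker's inequality yield

$$
\mathbb E_U\,\mathrm{KL}(Q_0\,\|\,Q_U)\le\frac{2TG^2\chi}{\tau^2},\qquad \mathbb E_U\,\mathrm{TV}(Q_0,Q_U)\le\frac{G\sqrt{T\chi}}\tau.
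$$

Let $\bar F_\theta$ be the average of $F_\theta$ over its internal noise, and set

$$
S(\theta,U)=\frac{\langle\bar F_\theta,g_U\rangle^2}{\|\bar F_\theta\|^2}\in[0,4],
$$

with $S=0$ if $\bar F_\theta=0$. By Jensen's inequality, the error of $F_\theta$ is at least $\|\bar F_\theta-g_U\|^2\ge4-S(\theta,U)$.

Under $Q_0$, the parameter $\theta_T$ is independent of $U$, so $\mathbb E\,S(\theta_T,U)\le\chi$ by Lemma C.1. Replacing $Q_0$ by $Q_U$ raises this expectation by at most $4\,\mathbb E_U\mathrm{TV}(Q_0,Q_U)$. Therefore

$$
\mathrm{Err}\ge4-\chi-\frac{4G\sqrt{T\chi}}\tau.\qquad∎
$$
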